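\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Hs}{\mathbf{H}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\La}{\mathbf{\Lambda}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
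\title{\bf\Large A Two-Sided Slepian Theorem: Principal Minors Characterize the Rectangle Order of Centered Normal and Student Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract}\; Let $\X$ and $\Y$ be centered $n$-dimensional normal vectors. We prove that $P(|X_i|\le t_i \text{ for all } i)\ge P(|Y_i|\le t_i \text{ for all } i)$ holds for all thresholds if and only if every principal minor of the covariance matrix of $\X$ is at most the corresponding minor for $\Y$. More generally, for any two covariance matrices we find the best constant in the comparison of probabilities of products of symmetric convex sets. The proofs rest on a mean value identity for the ratio $E[e^{-V(\X)}]/E[e^{-V(\Y)}]$, where $V$ is even and convex with bounded Hessian. The inequalities extend to centered elliptical vectors whose common generator is a normal scale mixture. They remain sharp if the mixing variable has a finite moment of order $-n$, as for Student distributions, and they can fail for other elliptical generators. The consequences include the Gaussian correlation inequality, an extension of it to Hadamard products, and a Slepian inequality in terms of absolute correlations when one dispersion matrix is an inverse $M$-matrix.

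\section{Introduction}

For normal vectors, many stochastic orders can be read off from the parameters. The model result is due to Slepian (1962): two normal vectors with the same marginals have ordered orthant probabilities exactly when their covariances are ordered entry by entry. M\"uller (2001) and Arlotto and Scarsini (2009) found necessary and sufficient conditions for many integral orders. Yin (2019) carried these conditions over to elliptical distributions by means of an identity that expresses $E[f(\Y)]-E[f(\X)]$ through the gradient and the Hessian of $f$.

These criteria do not cover the two-sided probabilities
$$P(|X_1|\le t_1,\dots,|X_n|\le t_n),$$
which are the coverage probabilities of simultaneous confidence intervals. The Hessian of a smoothed indicator of a rectangle has no fixed sign, and the literal analogue of Slepian's theorem is false (\v Sid\'ak (1968)). What is known is a collection of sufficient conditions. Anderson (1955) treated covariance matrices with a positive semidefinite difference. Khatri (1967) and \v Sid\'ak (1967, 1968) compared with independent coordinates, and Das Gupta et al. (1972) obtained elliptical versions. B\o lviken (1982) and Karlin and Rinott (1983) studied covariance matrices whose inverses are $M$-matrices.

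The most general condition comes from the proof of the Gaussian correlation inequality by Royen (2014); see also Royen (2015) and Lata\l a and Matlak (2017). That argument shows that rectangle probabilities increase along any smooth path of nonsingular covariance matrices on which all principal minors decrease. A second approach, through inverse Brascamp--Lieb inequalities, was developed by Milman (2025), Nakamura and Tsuji (2025) and Milman, Nakamura and Tsuji (2026). It compares a normal integral with a product of integrals.

We show that the condition on minors is needed only for the two matrices being compared, and that it is then also necessary. For centered normal vectors with covariance matrices $\Sg^x$ and $\Sg^y$,
\begin{equation}\label{eq:intro}
P(|\X|\le\bt)\ge P(|\Y|\le \bt)\ \text{ for all }\bt
\quad\Longleftrightarrow\quad
\det\Sg^x_J\le\det\Sg^y_J\ \text{ for all }J\subset\{1,\dots,n\}.
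\end{equation}
Already for $n=3$ there are pairs that satisfy this condition and are not joined by any path with monotone minors (Example 4.1). We obtain \eqref{eq:intro} from a sharp inequality for products of symmetric convex sets that holds for any two covariance matrices. The same results hold for centered Student vectors with common degrees of freedom, and for every normal scale mixture whose mixing variable has a finite moment of order $-n$. They do not hold for all elliptical generators (Remark 3.2).

Our tool is a counterpart of Yin's identity for ratios of expectations. Its proof rotates two independent copies of an extremal situation through $45^\circ$. This device is due to Lieb (1990) and Ball (see Barthe (1998)), and Lieb also obtains new extremizers by fixing one of the rotated variables. The rotation was applied to Gaussian correlation by Schechtman, Schlumprecht and Zinn (1998). Its use for even log-concave functions, with Hessian bounds to secure compactness, comes from Nakamura and Tsuji (2024) and underlies Milman (2025). The observation added here is that for an even function the rotated product is symmetric in its two variables. The covariance matrix can then be replaced in one variable at a time, and neither law needs to be a product.

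Section 2 defines the orders and states the identity. Section 3 contains the comparison theorems, and Section 4 gives two applications and some examples. The identity is proved in the Appendix.

\section{Preliminaries}

Vectors and matrices are written in bold, a prime denotes the transpose, and $\|\cdot\|$ is the Euclidean norm. The absolute value $|\x|$ and inequalities between vectors are taken coordinatewise. We write $\A\preceq\B$ if $\B-\A$ is positive semidefinite. For $J\subset\{1,\dots,n\}$, $\Sg_J$ is the principal submatrix of $\Sg$ indexed by $J$. The determinant of an empty matrix is $1$. Covariance and dispersion matrices may be singular unless the contrary is stated.

\subsection{Stochastic orders}

Fix a splitting $\R^n=\R^{n_1}\times\cdots\times\R^{n_k}$ into $k$ blocks, and write $\x=(\x_1,\dots,\x_k)$. Let $\mathcal P$ be the family of sets $K_1\times\cdots\times K_k$ in which each $K_i\subset\R^{n_i}$ is nonempty, closed and convex, with $K_i=-K_i$.

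\medskip
\noindent{\bf Definition 2.1.} We say that $\X$ is smaller than $\Y$ in the \emph{product peakedness order}, written $\X\le_{pp}\Y$, if $P(\X\in K)\ge P(\Y\in K)$ for all $K\in\mathcal P$.
\medskip

For $k=1$ this is the usual peakedness order $\le_p$. For $k=n$ it says that $P(|\X|\le\bt)\ge P(|\Y|\le\bt)$ for all $\bt\in[0,\infty]^n$, or equivalently for all $\bt\in(0,\infty)^n$. We call this the \emph{rectangle order} and write $\X\le_{rect}\Y$.

\begin{lemma}\label{lem:layer}
Let $c\ge0$, and suppose that $P(\X\in K)\ge cP(\Y\in K)$ for all $K\in\mathcal P$. Then
$$E\prod_{i=1}^kh_i(\X_i)\ge c\,E\prod_{i=1}^kh_i(\Y_i)$$
for all even, continuous, quasi-concave functions $h_i:\R^{n_i}\to[0,\infty)$.
\end{lemma}

\noindent{\bf Proof}\; Write $h_i=\int_0^\infty 1_{\{h_i\ge s_i\}}\,ds_i$. Each product of the sets $\{h_i\ge s_i\}$ is empty or lies in $\mathcal P$, so the claim follows from Tonelli's theorem. \hfill$\Box$

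\subsection{Elliptical distributions and normal scale mixtures}

We write $\X\sim E_n(\zero,\Sg,\phi)$ if $\X$ has characteristic function $\phi(\bt'\Sg\bt)$. Let $\Psi_\infty$ be the set of generators $\phi\not\equiv1$ that are admissible in every dimension. By Schoenberg's theorem (see Fang, Kotz and Ng (1990)), these are the functions $\phi(v)=E[e^{-S^2v/2}]$, where $S\ge0$ and $P(S>0)>0$. For such a generator,
\begin{equation}\label{eq:mix}
\X\stackrel{d}{=}S\,\G,\qquad \G\sim N_n(\zero,\Sg)\ \text{ independent of }S.
\end{equation}
The converse parts of our theorems use the condition
\begin{equation}\label{eq:neg}
E[S^{-n}]<\infty .
\end{equation}
It holds for the normal law, where $S=1$. It also holds for the Student law with any $\nu>0$ degrees of freedom, where $S^{-2}=\chi^2_\nu/\nu$.

We use two standard formulas. If $\A$ is positive semidefinite and $\La={\rm diag}(\lambda_1,\dots,\lambda_n)$, then
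\begin{align}
E[e^{-\G'\A\G/2}]&=\det(\I+\A\Sg)^{-1/2},\label{eq:lap}\\
\det(\I+\La\Sg)&=\sum_{J}\det\Sg_J\prod_{j\in J}\lambda_j .\label{eq:exp}
\end{align}

\subsection{An identity for ratios of normal expectations}

If $V:\R^n\to\R$ has a Lipschitz gradient, then by Rademacher's theorem $\nabla V$ is differentiable almost everywhere. We denote its derivative by $\Hs_V$. For centered normal vectors, the identity of M\"uller (2001) and Yin (2019) says that $E[f(\Y)]-E[f(\X)]$ is unchanged when $f$ is replaced by a quadratic function whose Hessian is a suitable average of the Hessians of $f$. The next lemma is the corresponding statement for ratios.

\begin{lemma}\label{lem:id}
Let $\X\sim N_n(\zero,\Sg^x)$ and $\Y\sim N_n(\zero,\Sg^y)$, and let $\mathcal K$ be a compact convex set of positive semidefinite $n\times n$ matrices. Let $V:\R^n\to\R$ be an even function with Lipschitz gradient such that $\Hs_V\in\mathcal K$ almost everywhere. Then there is $\A\in\mathcal K$ such that
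$$\frac{E[e^{-V(\X)}]}{E[e^{-V(\Y)}]}=\left(\frac{\det(\I+\A\Sg^y)}{\det(\I+\A\Sg^x)}\right)^{1/2}.$$
\end{lemma}

\noindent{\bf Proof}\; The proof is given in the Appendix.

\section{Main results}

Call an $n\times r$ matrix $\B$, $0\le r\le n$, \emph{adapted} if its columns are orthonormal and each column is supported in a single block. Define
\begin{equation}\label{eq:kappa}
\kappa=\inf\left\{\left(\frac{\det(\B'\Sg^y\B)}{\det(\B'\Sg^x\B)}\right)^{1/2}:\ \B\text{ adapted},\ \det(\B'\Sg^x\B)>0\right\}.
\end{equation}
The choice $r=0$ shows that $\kappa\le1$.

The first theorem contains Anderson's peakedness comparison, which is the case $k=1$, $\kappa=1$. It also contains Royen's correlation inequality, as shown in Section 4.1.

\begin{theorem}\label{th:main}
Let $\X\sim E_n(\zero,\Sg^x,\phi)$ and $\Y\sim E_n(\zero,\Sg^y,\phi)$ with $\phi\in\Psi_\infty$.

(1)\; $P(\X\in K)\ge\kappa\,P(\Y\in K)$ for every $K\in\mathcal P$.

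(2)\; If \eqref{eq:neg} holds, then $\kappa$ cannot be replaced by a larger constant.

\noindent In particular, the condition
\begin{equation}\label{eq:block}
\det(\B'\Sg^x\B)\le\det(\B'\Sg^y\B)\quad\text{for all adapted }\B
\end{equation}
is sufficient for $\X\le_{pp}\Y$, and under \eqref{eq:neg} it is also necessary.
\end{theorem}

\noindent{\bf Proof}\; (1). Suppose first that $\X$ and $\Y$ are normal. By \eqref{eq:kappa}, the inequality $\det(\B'\Sg^y\B)\ge\kappa^2\det(\B'\Sg^x\B)$ holds for every adapted $\B$. Let $\A$ be positive semidefinite and block diagonal. Write $\A=\mathbf U\La\mathbf U'$, where $\mathbf U$ is orthogonal and block diagonal, and $\La$ is diagonal with $\lambda_j\ge0$. The columns of $\mathbf U$ indexed by a set $J$ form an adapted matrix $\B(J)$. By \eqref{eq:exp},
$$\det(\I+\A\Sg)=\det(\I+\La\mathbf U'\Sg\mathbf U)=\sum_J\det\big(\B(J)'\Sg\B(J)\big)\prod_{j\in J}\lambda_j .$$
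Comparing these sums for $\Sg=\Sg^y$ and $\Sg=\Sg^x$ term by term gives
\begin{equation}\label{eq:det}
\det(\I+\A\Sg^y)\ge\kappa^2\det(\I+\A\Sg^x).
\end{equation}

Let $K=K_1\times\cdots\times K_k\in\mathcal P$, and for $m\ge1$ put
$$V_m(\x)=\frac m2\sum_{i=1}^k{\rm dist}(\x_i,K_i)^2 .$$
This function is even and convex. The $i$th block of its gradient is $m(\x_i-\pi_i(\x_i))$, where $\pi_i$ is the nearest point map of $K_i$. This block is $m$-Lipschitz and depends only on $\x_i$. Hence $\Hs_{V_m}$ lies almost everywhere in the compact convex set of block diagonal matrices $\A$ with $\mathbf O\preceq\A\preceq m\I$. Lemma \ref{lem:id} and \eqref{eq:det} give
$$E[e^{-V_m(\X)}]\ge\kappa\,E[e^{-V_m(\Y)}].$$
As $m\to\infty$, $e^{-V_m}$ decreases to $1_K$ at every point. This proves (1) in the normal case.

In general, use \eqref{eq:mix} and condition on $S=s$. If $s>0$, apply the normal case to $s^{-1}K\in\mathcal P$. If $s=0$, both conditional probabilities equal $1$, and $\kappa\le1$.

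(2). Suppose that the inequality holds with a constant $c>0$ in place of $\kappa$. Taking $K=\R^n$ gives $c\le1$. Let $\B$ be adapted, with $r\ge1$ columns and $\det(\B'\Sg^x\B)>0$. For $\lambda>0$ the function $\exp(-\lambda\|\B'\x\|^2/2)$ is a product of the type in Lemma \ref{lem:layer}. Apply that lemma, use \eqref{eq:lap}, and multiply by $\lambda^{r/2}$. The result is
$$E\big[\det(\lambda^{-1}\I+S^2\B'\Sg^x\B)^{-1/2}\big]\ge c\,E\big[\det(\lambda^{-1}\I+S^2\B'\Sg^y\B)^{-1/2}\big].$$
Let $\lambda\to\infty$. By monotone convergence,
$$E[S^{-r}]\det(\B'\Sg^x\B)^{-1/2}\ge c\,E[S^{-r}]\det(\B'\Sg^y\B)^{-1/2},$$
where $0^{-1/2}=\infty$. By \eqref{eq:neg} we have $0<E[S^{-r}]<\infty$. Thus $c$ is at most each ratio in \eqref{eq:kappa}, and $c\le\kappa$.

The last assertion follows because \eqref{eq:block} is equivalent to $\kappa=1$. \hfill$\Box$

\medskip
For rectangles the criterion consists of finitely many inequalities. It is the two-sided counterpart of Slepian's theorem, and it requires no path between $\Sg^x$ and $\Sg^y$.

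\begin{theorem}\label{th:rect}
Let $\X\sim E_n(\zero,\Sg^x,\phi)$ and $\Y\sim E_n(\zero,\Sg^y,\phi)$, where $\phi\in\Psi_\infty$ satisfies \eqref{eq:neg}. The following are equivalent:

(1)\; $\X\le_{rect}\Y$;

(2)\; $E\exp(-\sum_i\lambda_iX_i^2)\ge E\exp(-\sum_i\lambda_iY_i^2)$ for all $\lambda_1,\dots,\lambda_n\ge0$;

(3)\; $\det\Sg^x_J\le\det\Sg^y_J$ for all $J\subset\{1,\dots,n\}$.

\noindent The implications (3)$\Rightarrow$(1)$\Rightarrow$(2) hold for every $\phi\in\Psi_\infty$.
\end{theorem}

\noindent{\bf Proof}\; When $k=n$, the columns of an adapted matrix are distinct coordinate vectors, up to sign. So \eqref{eq:block} is condition (3), and (3)$\Rightarrow$(1) follows from Theorem \ref{th:main}(1). Lemma \ref{lem:layer} gives (1)$\Rightarrow$(2). The proof of Theorem \ref{th:main}(2), with $c=1$, uses only test functions of the form appearing in (2). It therefore gives (2)$\Rightarrow$(3). \hfill$\Box$

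\begin{remark}
Let $\phi\in\Psi_\infty$, and let $\Sg^x$ and $\Sg^y$ be any positive definite matrices. Applying Theorem \ref{th:main} in both directions gives
$$\min_J\left(\frac{\det\Sg^y_J}{\det\Sg^x_J}\right)^{1/2}\le\frac{P(|\X|\le\bt)}{P(|\Y|\le\bt)}\le\max_J\left(\frac{\det\Sg^y_J}{\det\Sg^x_J}\right)^{1/2},\qquad \bt\in(0,\infty)^n,$$
where $J=\emptyset$ is included. Under \eqref{eq:neg}, these bounds are the infimum and the supremum of the ratio over $\bt$.
\end{remark}

We next show that one strict inequality between minors makes every rectangle inequality strict.

\begin{theorem}\label{th:strict}
Let $\X\sim E_n(\zero,\Sg^x,\phi)$ and $\Y\sim E_n(\zero,\Sg^y,\phi)$, with $\phi\in\Psi_\infty$ and $\Sg^y$ positive definite. Suppose that $\det\Sg^x_J\le\det\Sg^y_J$ for all $J$, with strict inequality for at least one $J$. Then $P(|\X|\le\bt)>P(|\Y|\le\bt)$ for every $\bt\in(0,\infty)^n$.
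\end{theorem}

\noindent{\bf Proof}\; By conditioning on $S$ it suffices to treat normal vectors. Let $F_x$ and $F_y$ be the distribution functions of $|\X|$ and $|\Y|$. They are continuous on $(0,\infty)^n$, and $F_x\ge F_y$ by Theorem \ref{th:rect}. Take $\X,\X^*,\Y,\Y^*$ independent, with $\X^*\stackrel d=\X$ and $\Y^*\stackrel d=\Y$. The vectors $(\X\pm\X^*)/\sqrt2$ are independent copies of $\X$, and the same holds for $\Y$. Since $\max(|a+b|,|a-b|)=|a|+|b|$,
\begin{align*}
F_x(\bt)^2&=P(|\X|+|\X^*|\le\sqrt2\,\bt)\ \ge\ P(|\X|+|\Y^*|\le\sqrt2\,\bt)\\
&\ge P(|\Y|+|\Y^*|\le\sqrt2\,\bt)=F_y(\bt)^2 .
\end{align*}
Suppose that $F_x(\bt)=F_y(\bt)$ for some $\bt\in(0,\infty)^n$. Then the second inequality is an equality, so $F_x$ and $F_y$ agree almost surely at $\sqrt2\,\bt-|\Y^*|$. As $\Y^*$ has a positive density, continuity gives $F_x=F_y$ on $\prod_i(0,\sqrt2\,t_i]$. Repeating the argument with $\sqrt2\,\bt,\,2\bt,\dots$ shows that $|\X|\stackrel d=|\Y|$. By \eqref{eq:lap} and \eqref{eq:exp} all principal minors then agree, contrary to the assumption. \hfill$\Box$

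\begin{corollary}
Fix $\X\sim E_n(\zero,\Sg^x,\phi)$, where $\phi\in\Psi_\infty$ satisfies \eqref{eq:neg}. The matrices $\Sg^y$ for which $\X\le_{pp}\Y$ when $\Y\sim E_n(\zero,\Sg^y,\phi)$ form a convex set.
\end{corollary}

\noindent{\bf Proof}\; By Minkowski's determinant inequality, $\M\mapsto(\det\M)^{1/r}$ is concave on positive semidefinite $r\times r$ matrices. So each inequality in \eqref{eq:block} defines a convex set of matrices $\Sg^y$. \hfill$\Box$

\begin{remark}
Some restriction on the generator is needed in Theorems \ref{th:main} and \ref{th:rect}. Let $\X$ be uniform on the unit circle, with $\Sg^x=\I_2$, and let $\Y=(\Sg^y)^{1/2}\X$, where
$$\Sg^y=\begin{pmatrix}5/4&3/4\\3/4&5/4\end{pmatrix}.$$
Condition (3) of Theorem \ref{th:rect} holds. The square $K=[-0.6,0.6]^2$ lies inside the open unit disc, so $P(\X\in K)=0$. Its interior contains the point $(1/2,-1/2)$ of the support of $\Y$, so $P(\Y\in K)>0$. We do not determine the rectangle order for generators outside $\Psi_\infty$.
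\end{remark}

Table 1 collects the criteria. Its first row is Anderson's. It follows from Theorem \ref{th:main} by taking $\B$ with one column and, for the converse, by the monotonicity of the determinant.

\begin{table}[h]
\caption{Criteria for $\X\sim E_n(\zero,\Sg^x,\phi)$ and $\Y\sim E_n(\zero,\Sg^y,\phi)$, where $\phi\in\Psi_\infty$ satisfies \eqref{eq:neg}}
\centering
\begin{tabular}{|c||c|c|}
\hline
Condition on the dispersion matrices & Relation & Order\\
\hline
$\Sg^x\preceq\Sg^y$ & $\Leftrightarrow$ & $\X\le_p\Y$\\
$\det(\B'\Sg^x\B)\le\det(\B'\Sg^y\B)$ for all adapted $\B$ & $\Leftrightarrow$ & $\X\le_{pp}\Y$\\
$\det\Sg^x_J\le\det\Sg^y_J$ for all $J$ & $\Leftrightarrow$ & $\X\le_{rect}\Y$\\
\hline
\end{tabular}
\end{table}

\section{Applications and examples}

The results of Section 3 turn determinant inequalities into probability inequalities. We give two instances.

\subsection{The Gaussian correlation inequality and Hadamard products}

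Oppenheim's inequality states that $\det(\M\circ\C)\ge\det\M$ if $\M$ and $\C$ are positive semidefinite and $\C$ has unit diagonal. Here $\circ$ is the entrywise product; see Horn and Johnson (2013, Section 7.8).

\begin{theorem}\label{th:schur}
Let $\phi\in\Psi_\infty$, and let $\X\sim E_n(\zero,\Sg^x,\phi)$, where $\Sg^x$ has blocks $\Sg_{ij}$, $1\le i,j\le k$. Let $\C=(c_{ij})$ be any $k\times k$ correlation matrix, and let $\Y\sim E_n(\zero,\Sg^y,\phi)$, where $\Sg^y$ has blocks $c_{ij}\Sg_{ij}$. Then $\X\le_{pp}\Y$.
\end{theorem}

\noindent{\bf Proof}\; The matrix $\Sg^y$ is positive semidefinite by the Schur product theorem. Let $\B$ be adapted, with its $a$th column supported in block $i(a)$. The matrix $\widetilde\C=(c_{i(a)i(b)})_{a,b}$ is positive semidefinite with unit diagonal, and $\B'\Sg^y\B=(\B'\Sg^x\B)\circ\widetilde\C$. Oppenheim's inequality gives \eqref{eq:block}. \hfill$\Box$

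\medskip
For normal vectors and $k=2$, this is the theorem of Royen (2014) that $P(\X_1\in K_1,\X_2\in K_2)$ does not increase when the cross-covariance is multiplied by a number in $[0,1]$. Taking $\X=(\G,\G)$ with $\G$ centered normal, and $\C=\I_2$, gives the Gaussian correlation inequality
$$P(\G\in K_1\cap K_2)\ge P(\G\in K_1)\,P(\G\in K_2).$$
Neither result is used in our proofs.

\subsection{Slepian's theorem for absolute values}

The literal two-sided analogue of Slepian's theorem would compare the absolute values of the correlations. We show that it is true under a condition on $\Sg^y$ alone:
\begin{equation}\label{eq:M}
\begin{gathered}
\Sg^y\text{ is positive definite, and for some }\mathbf E={\rm diag}(\pm1,\dots,\pm1)\\
\text{the off-diagonal entries of }\mathbf E(\Sg^y)^{-1}\mathbf E\text{ are nonpositive.}
\end{gathered}
\end{equation}
That is, $\Sg^y$ is an inverse $M$-matrix up to signs. For normal $\Y$ this means that $|\Y|$ is multivariate totally positive of order two (Karlin and Rinott (1981)). Comparisons within this class go back to B\o lviken (1982) and Karlin and Rinott (1983). Royen (2015) treated the case $\mathbf E=\I$, $\sigma^x_{ij}\ge\sigma^y_{ij}>0$ by interpolation. In the next theorem the entries of $\Sg^x$ may have arbitrary signs.

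\begin{theorem}\label{th:abs}
Let $\X\sim E_n(\zero,\Sg^x,\phi)$ and $\Y\sim E_n(\zero,\Sg^y,\phi)$ with $\phi\in\Psi_\infty$. Assume \eqref{eq:M}, and assume that $\sigma^x_{ii}=\sigma^y_{ii}$ for all $i$. If
$$|\sigma^x_{ij}|\ge|\sigma^y_{ij}|\quad\text{for all }i<j,$$
then $\X\le_{rect}\Y$. Under \eqref{eq:neg} the converse also holds.
\end{theorem}

\noindent{\bf Proof}\; The converse follows from Theorem \ref{th:rect}, applied to the minors of order two.

For the direct part we may assume $\mathbf E=\I$, since replacing $\Sg^y$ by $\mathbf E\Sg^y\mathbf E$ changes neither its principal minors nor the absolute values of its entries. Fix a nonempty set $J$, and put $\Q=(q_{ij})=(\Sg^y_J)^{-1}$. Deleting an index $l$ from $J$ replaces $q_{ij}$ by $q_{ij}-q_{il}q_{lj}/q_{ll}$. By induction from $J=\{1,\dots,n\}$, the off-diagonal entries of $\Q$ are therefore nonpositive.

Define $\widetilde\Q$ by changing the sign of $q_{ij}$ for those $i\ne j$ with $\sigma^x_{ij}<0$. With $\D={\rm diag}(q_{ii}^{1/2})$, write
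$$\Q=\D(\I-\N)\D,\qquad\widetilde\Q=\D(\I-\widetilde\N)\D .$$
Then $\N$ and $\widetilde\N$ are symmetric, and $|\widetilde N_{ij}|=N_{ij}\ge0$. Since $\Q$ is positive definite, for $\z\ne\zero$ both $|\z'\N\z|$ and $|\z'\widetilde\N\z|$ are at most $|\z|'\N|\z|<\|\z\|^2$. So the eigenvalues of $\N$ and $\widetilde\N$ lie in $(-1,1)$. It follows that $\widetilde\Q$ is positive definite, and that $\Sg^y_J=\D^{-1}(\sum_{m\ge0}\N^m)\D^{-1}$ has nonnegative entries. Moreover,
$$-\log\det(\I-\widetilde\N)=\sum_{m\ge1}\frac{\tr\widetilde\N^m}{m}\le\sum_{m\ge1}\frac{\tr\N^m}{m}=-\log\det(\I-\N),$$
so $\det\widetilde\Q\ge\det\Q$. Next, with all indices in $J$,
$$\tr(\widetilde\Q\Sg^x_J)=\sum_iq_{ii}\sigma^x_{ii}+\sum_{i\ne j}q_{ij}|\sigma^x_{ij}|\le\sum_{i,j}q_{ij}\sigma^y_{ij}=|J| .$$
The eigenvalues of $\widetilde\Q\Sg^x_J$ are nonnegative, so the arithmetic-geometric mean inequality gives $\det(\widetilde\Q\Sg^x_J)\le1$. Hence
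$$\det\Sg^x_J\le(\det\widetilde\Q)^{-1}\le(\det\Q)^{-1}=\det\Sg^y_J,$$
and Theorem \ref{th:rect} applies. \hfill$\Box$

\medskip
In the examples, $\X$ and $\Y$ are centered and have a common generator $\phi\in\Psi_\infty$ that satisfies \eqref{eq:neg}.

\medskip
\noindent{\bf Example 4.1} (Opposite equicorrelations). Let $n\ge3$ and $0<\rho\le1/(n-1)$. Let $\Sg^x$ and $\Sg^y$ have unit diagonal, with all off-diagonal entries equal to $-\rho$ and to $\rho$, respectively. Then \eqref{eq:M} holds, so $\X\le_{rect}\Y$ by Theorem \ref{th:abs}. The minors of order three are $1-3\rho^2-2\rho^3$ and $1-3\rho^2+2\rho^3$. Theorems \ref{th:rect} and \ref{th:strict} now give
$$P(|\X|\le\bt)>P(|\Y|\le\bt)\quad\text{for all }\bt\in(0,\infty)^n .$$
No continuous path of real covariance matrices with monotone principal minors joins $\Sg^y$ to $\Sg^x$. On such a path the minors of orders one and two would be constant. Each off-diagonal entry would then stay in $\{-\rho,\rho\}$, and so could not change sign.

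\medskip
\noindent{\bf Example 4.2} (An autoregressive benchmark). Let $\sigma^y_{ij}=\rho^{|i-j|}$ with $|\rho|<1$. The inverse of $\Sg^y$ is tridiagonal, so \eqref{eq:M} holds. For an arbitrary correlation matrix $\Sg^x$, we conclude that $\X\le_{rect}\Y$ if and only if $|\sigma^x_{ij}|\ge|\rho|^{|i-j|}$ for all $i<j$.

\medskip
\noindent{\bf Example 4.3} (Proper marginals do not decide the order). Let $n\ge3$ and $0<\rho<1/2$. Let $\Sg^{\pm}$ be the symmetric matrices with unit diagonal, $\sigma_{i,i+1}=\rho$ for $i<n$, $\sigma_{1n}=\pm\rho$, and all other entries above the diagonal equal to zero. Both are positive definite. A proper subset of the $n$-cycle induces a union of paths, and on a path the signs of the entries can be removed by changing the signs of coordinates. So the two vectors of absolute values have the same proper marginals, and all proper principal minors agree. On the other hand,
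$$\det\Sg^+-\det\Sg^-=4(-1)^{n-1}\rho^n .$$
By Theorem \ref{th:strict}, $\Sg^-$ gives the strictly larger rectangle probability for every $\bt\in(0,\infty)^n$ if $n$ is odd, and $\Sg^+$ does so if $n$ is even.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:id}.}\; Let $\mathcal V$ be the set of even functions $V$ with Lipschitz gradient such that $V(\zero)=0$ and $\Hs_V\in\mathcal K$ almost everywhere. Adding a constant to $V$ does not change the ratio in the lemma, so it suffices to consider $V\in\mathcal V$. Put
$$R(V)=\frac{E[e^{-V(\X)}]}{E[e^{-V(\Y)}]},\qquad \delta(\A)=\left(\frac{\det(\I+\A\Sg^y)}{\det(\I+\A\Sg^x)}\right)^{1/2}.$$
For $\A\in\mathcal K$ the function $q_{\A}(\x)=\x'\A\x/2$ belongs to $\mathcal V$, and $R(q_{\A})=\delta(\A)$ by \eqref{eq:lap}. We shall prove that
\begin{equation}\label{eq:min}
R(V)\ge\min_{\A\in\mathcal K}\delta(\A)\qquad\text{for all }V\in\mathcal V.\tag{A.1}
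\end{equation}
Exchanging $\X$ and $\Y$ then gives $R(V)\le\max_{\mathcal K}\delta$. The lemma follows, because $\delta$ is continuous and $\mathcal K$ is connected.

In Steps 1 to 3 we assume that $\Sg^x$ and $\Sg^y$ are positive definite.

\medskip
\emph{Step 1: $R$ attains its minimum on $\mathcal V$.} Let $L$ bound the operator norms of the matrices in $\mathcal K$. Each $V\in\mathcal V$ is convex, has an $L$-Lipschitz gradient, and satisfies $\nabla V(\zero)=\zero$. In particular $V\ge0$. By the Arzel\`a--Ascoli theorem, every sequence in $\mathcal V$ has a subsequence $(V_m)$ that converges locally uniformly, together with its gradients. The limit $V$ is even, vanishes at $\zero$, and has an $L$-Lipschitz gradient. For every smooth, compactly supported probability density $\eta$, integration by parts gives
$$\int\Hs_V\,\eta=\int V\,\Hs_\eta=\lim_m\int V_m\,\Hs_\eta=\lim_m\int\Hs_{V_m}\,\eta\in\mathcal K,$$
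since $\mathcal K$ is closed and convex. Letting $\eta$ concentrate at a Lebesgue point of $\Hs_V$ shows that $V\in\mathcal V$. Thus $\mathcal V$ is compact for locally uniform convergence.

By bounded convergence, $R$ is continuous on $\mathcal V$. It therefore attains a minimum $c>0$, and the set $\mathcal M$ of minimizers is closed.

\medskip
\emph{Step 2: new minimizers from old ones.} For $V\in\mathcal V$ and $\w\in\R^n$, define
$$(T_{\w}V)(\uu)=V\Big(\frac{\w+\uu}{\sqrt2}\Big)+V\Big(\frac{\w-\uu}{\sqrt2}\Big)-2V\Big(\frac{\w}{\sqrt2}\Big).$$
This function of $\uu$ is even, vanishes at $\zero$, and has a Lipschitz gradient. For almost every $\uu$ its Hessian is
$$\frac12\Hs_V\Big(\frac{\w+\uu}{\sqrt2}\Big)+\frac12\Hs_V\Big(\frac{\w-\uu}{\sqrt2}\Big)\in\mathcal K .$$
So $T_{\w}V\in\mathcal V$. We claim that
\begin{equation}\label{eq:inv}
V\in\mathcal M\ \Longrightarrow\ T_{\w}V\in\mathcal M\ \text{ for every }\w\in\R^n.\tag{A.2}
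\end{equation}

Let $V\in\mathcal M$, and put
$$F(\w,\uu)=\exp\Big\{-V\Big(\frac{\w+\uu}{\sqrt2}\Big)-V\Big(\frac{\w-\uu}{\sqrt2}\Big)\Big\}.$$
For fixed $\w$, the function $F(\w,\cdot)$ is a positive multiple of $e^{-T_{\w}V}$. By the definition of $c$,
\begin{equation}\label{eq:one}
E[F(\w,\X)]\ge c\,E[F(\w,\Y)]\qquad\text{for every }\w,\tag{A.3}
\end{equation}
with equality exactly when $T_{\w}V\in\mathcal M$. Because $V$ is even, $F(\w,\uu)=F(\uu,\w)$.

Take $\X,\X^*,\Y,\Y^*$ independent, with $\X^*\stackrel d=\X$ and $\Y^*\stackrel d=\Y$. The vectors $(\X\pm\X^*)/\sqrt2$ are independent copies of $\X$, and likewise for $\Y$. Using \eqref{eq:one} first with $\w=\X$ and then with $\w=\Y^*$, we get
\begin{align*}
\big(E[e^{-V(\X)}]\big)^2=E[F(\X,\X^*)]&\ge c\,E[F(\X,\Y^*)]=c\,E[F(\Y^*,\X)]\\
&\ge c^2E[F(\Y^*,\Y)]=c^2\big(E[e^{-V(\Y)}]\big)^2 .
\end{align*}
The two ends are equal, since $R(V)=c$. So the first inequality is an equality. As $\X$ has a positive density, equality holds in \eqref{eq:one} for Lebesgue almost every $\w$. Both sides of \eqref{eq:one} are continuous in $\w$, so equality holds for every $\w$. This proves \eqref{eq:inv}.

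\medskip
\emph{Step 3: a quadratic minimizer.} Take $V\in\mathcal M$. Choose a point $\z$ at which $\nabla V$ is differentiable and $\A=\Hs_V(\z)$ lies in $\mathcal K$. By \eqref{eq:inv}, the function $W=T_{\sqrt2\,\z}V$ belongs to $\mathcal M$, and
$$W(\uu)=V\Big(\z+\frac{\uu}{\sqrt2}\Big)+V\Big(\z-\frac{\uu}{\sqrt2}\Big)-2V(\z)=q_{\A}(\uu)+o(\|\uu\|^2)\quad\text{as }\uu\to\zero .$$
Since $W$ is even, $(T_{\zero}W)(\uu)=2W(\uu/\sqrt2)$. By \eqref{eq:inv} again, all the functions
$$(T_{\zero}^mW)(\uu)=2^mW(2^{-m/2}\uu),\qquad m\ge1,$$
belong to $\mathcal M$. They converge locally uniformly to $q_{\A}$. Hence $q_{\A}\in\mathcal M$ and $c=\delta(\A)$. This proves \eqref{eq:min} for positive definite covariance matrices.

\medskip
\emph{Step 4: singular covariance matrices.} Apply \eqref{eq:min} to $\Sg^x+\varepsilon\I$ and $\Sg^y+\varepsilon\I$, and let $\varepsilon\downarrow0$. The left side converges because $e^{-V}$ is bounded, positive and continuous. The right side converges because the determinants are at least $1$ and converge uniformly on $\mathcal K$. This proves \eqref{eq:min} in general. \hfill$\Box$

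\end{document}
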